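\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sU}{\mathsf{U}}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Tree trace reconstruction under subtree deletions:\\ the price of each level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the All-Or-Nothing model of tree trace reconstruction, a deleted node takes its whole subtree with it. Brailovskaya and R\'acz~\cite{BR} showed that $\exp(\cO(kd))$ traces determine the labels of a tree of degree $k$ and depth $d$. We determine the sample complexity $T$, up to a constant factor in $\log\log T$, for every tree whose degrees depend only on the level. For complete $k$-ary trees the answer is $\log T=(e\log (k)/d)^{\Theta(d)}$ when $d\le\log k$, and $\log T=(kd)^{\Theta(1)}$ otherwise. The upper bound holds for arbitrary trees, even of unknown shape, and it is quasipolynomial at every fixed depth. The lower bound holds for all algorithms. It shows that trees of depth four need more traces than strings of the same size. It also shows that, in the Tree Edit Distance model, algorithms that use only subtraces can need more than quasipolynomially many samples.
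\end{abstract}

\section{Introduction}\label{sec:intro}

A trace of a binary string is what remains after each bit is deleted independently with probability~$q$. The trace reconstruction problem~\cite{Lev,BKKM} asks how many independent traces are needed to recover an arbitrary string of length $n$. For several years the best upper bounds were the $\exp(\cO(n^{1/3}))$ of De, O'Donnell, and Servedio~\cite{DOS} and Nazarov and Peres~\cite{NP}, and then the $\exp(\widetilde{\cO}(n^{1/5}))$ of Chase~\cite{ChaseUB}, while the best lower bound was polynomial~\cite{ChaseLB}. In 2026 Burudgunte, Valiant, and Wang~\cite{BVW} proved a quasipolynomial upper bound. Two subsequent preprints of OpenAI show that, for fixed $q$, $\exp(\cO((\log n)^3(\log\log n)^6))$ traces suffice~\cite{OAIupper} and $n^{\Omega(\log\log n)}$ are necessary~\cite{OAIlower}.

Davies, R\'acz, and Rashtchian~\cite{DRR} extended the problem to trees, in order to understand how the structure of the unknown object affects the number of traces. Here $X$ is a rooted tree in which siblings are ordered from left to right, and each of the $n$ non-root nodes carries an unknown bit. To generate a trace, we mark every non-root node independently with probability $q\in(0,1)$ and apply one of the following rules.
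\begin{itemize}
\item \textbf{Tree Edit Distance (TED) model~\cite{DRR}:} a marked node is removed, and its children are spliced, in order, into its place among its siblings.
\item \textbf{All-Or-Nothing (AON) model~\cite{BR}:} a marked node is removed together with all of its descendants.
\end{itemize}

In the TED model, reading the labels in preorder reduces every tree to a string, as observed by Maranzatto~\cite{Mar}. The new upper bounds for strings therefore apply to it directly. This reduction fails in the AON model, which is a deletion channel whose symbols are themselves sent through deletion channels, nested as deeply as the tree.

Brailovskaya and R\'acz~\cite{BR} introduced the AON model along with the notion of a \emph{subtrace}: the union of the root-to-leaf paths of full length in a TED trace. They used subtraces to reconstruct trees whose degrees depend only on the level, and the same method gave the following bound~\cite[Theorem~4]{BR}.

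\begin{theorem}[\cite{BR}]\label{thm:BR}
In the AON model, the labels of a known tree of depth $d$ with at most $k$ children per node can be recovered with high probability from $\exp(Ckd)$ traces, where $C=C(q)$.
\end{theorem}

We know of no later work on this model. At depth two, the available bounds thus leave the sample complexity anywhere between that of a $k$-bit string and $\exp(\cO(k))$. Nor is it clear that the progress on strings should carry over. The results of~\cite{BVW,OAIupper} assume that surviving symbols are observed exactly, and when the symbols are arbitrary probability distributions the problem needs $\exp(\Omega(\sqrt n))$ traces~\cite{RVV}.

Our main result determines the sample complexity, up to a constant power of its logarithm, for all trees whose degrees depend only on the level. Given positive integers $\bk=(k_1,\dots,k_d)$, consider the tree of depth $d$ in which every node at distance $d-h$ from the root has $k_h$ children. Let $T(\bk)$ be the least number of AON traces from which some algorithm recovers every labeling of this tree with probability at least $2/3$. With $\log^+x:=\log\max\{x,1\}$, define
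\begin{equation}\label{eq:Gamma}
S(u):=\sum_{h=1}^d\log^+\frac{\log k_h}{u},
\qquad
\Gamma(\bk):=\log d+\min_{u\ge1}\,\bigl(u+S(u)\bigr).
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $q\in(0,1)$ there is $\Gamma_0(q)$ such that, whenever $\Gamma(\bk)\ge\Gamma_0(q)$,
\[
\Gamma(\bk)/C\le\log\log T(\bk)\le C\,\Gamma(\bk).
\]
\end{theorem}

Informally, there is a threshold $e^u$ such that levels of smaller degree are almost free, while every other level multiplies $\log T$ by a power of $(\log k_h)/u$. The order of the levels does not matter at this precision. For the complete $k$-ary tree with $k\ge3$, the minimum in~\eqref{eq:Gamma} is attained at $u=\min\{d,\log k\}$. For large $n$ we obtain
\begin{equation}\label{eq:complete}
\log T=
\begin{cases}
\left(\dfrac{e\log k}{d}\right)^{\Theta(d)}&\text{if }d\le\log k,\\[3mm]
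(kd)^{\Theta(1)}&\text{if }d\ge\log k.
\end{cases}
\end{equation}
In particular, as $k\to\infty$, it is possible to reconstruct from $\exp(k^{o(1)})$ traces if and only if $d=o(\log k)$.

The upper bound does not require the tree to be regular, or even to be known.

\begin{theorem}\label{thm:upper}
Let $X$ be a labeled ordered tree of depth at most $d$ in which every node at distance $d-h$ from the root has at most $k_h$ children. Given $\bk$, $q$, and $\delta\in(0,1)$, both the shape and the labels of $X$ can be recovered with probability at least $1-\delta$ from
\[
\exp\bigl((1-q)^{-2}e^{C\Gamma(\bk)}\bigr)\log(2/\delta)
\]
AON traces, where $C$ is an absolute constant.
\end{theorem}

For trees of fixed depth, this replaces the exponential bound of Theorem~\ref{thm:BR} by the quasipolynomial bound $\exp((\log k)^{\cO(d)})$. In the other direction, each level costs essentially a full factor of $\log k$ in the exponent.

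\begin{theorem}\label{thm:fixed}
Fix $q\in(0,1)$ and $d\ge1$. There is $c>0$ such that, for all large $k$, reconstructing the complete $k$-ary tree of depth $d$ requires at least $\exp\bigl(c(\log k)^d/(\log\log k)^{d-1}\bigr)$ AON traces.
\end{theorem}

At depth two this exceeds the lower bound of~\cite{OAIlower} for strings. At depth four it exceeds the \emph{upper} bound of~\cite{OAIupper}. So a tree of depth four, each of whose nodes is visible with constant probability, is harder to reconstruct than a string of the same size at any fixed deletion probability. The lower bounds also limit what subtraces can achieve.

\begin{corollary}\label{cor:sub}
The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:fixed} hold in the TED model for every algorithm that sees only the subtraces.
\end{corollary}

For example, when $d=\lceil\log k\rceil$, such an algorithm needs $\exp(\exp(\Omega(\sqrt{\log n})))$ samples, whereas quasipolynomially many full traces suffice by~\cite{Mar,BVW}.

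Both of our proofs proceed one level at a time. Within a level, the upper bound follows the strategy of~\cite{BVW}, in which products of Fourier transforms carry a discrepancy to roughly the square of its current scale. We use the form of this strategy given in~\cite{OAIupper}, with statistics anchored at their last position and a test involving at most four factors. The new ingredient is to bound a statistic separately from its estimator, and to control the estimator at all retention probabilities at once. The statistic built at one level can then be multiplied by itself at the next, as though it were an exactly observed symbol. This also lets us cross the scales faster, for a price that is paid once for the whole tree. That tradeoff is the minimization in~\eqref{eq:Gamma}.

The lower bound uses polynomials with a zero of high order at $1$, as in the limitations of mean-based algorithms~\cite{DOS,NP}. Recursive use of such patterns, with padding by powers of a word, appears in the string lower bound~\cite{OAIlower}. Trees provide something that strings do not: two symbols that are almost indistinguishable, yet are deleted as single units. With such symbols we can square the distance between two trace distributions while roughly squaring the length, and we can do so many times within each level.

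Section~\ref{sec:prelims} fixes notation and defines the cost of a statistic. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and with it the upper bound in Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves all of the lower bounds, and Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelims}

Throughout, $p:=1-q$, logarithms are natural, and $i=\sqrt{-1}$. The letter $C$ denotes a constant whose value may change from line to line. Constants are absolute in Section~\ref{sec:upper} and may depend on $q$ in Section~\ref{sec:lower}.

\textbf{Trees and words.}
It is convenient to label roots as well, and we give the root of $X$ the label~$0$. Let $\cX_0$ consist of the two labeled trees with one node. A member of $\cX_h$ is a labeled root together with a sequence of at most $k_h$ members of $\cX_{h-1}$, which we call its \emph{branches}. Thus $\cX_d$ contains all trees in Theorem~\ref{thm:upper}. A \emph{word} is a finite sequence of trees. Let $\cW_h$ be the set of words $a_1\cdots a_j$ with letters in $\cX_{h-1}$ and $1\le j\le k_h$.

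\textbf{Anchored traces.}
For $\rho\in(0,1]$, a \emph{$\rho$-trace} of a tree is an AON trace with deletion probability $1-\rho$. An \emph{anchored $\rho$-trace} of a word is obtained by keeping the last letter, keeping each other letter independently with probability $\rho$, and replacing the kept letters by independent $\rho$-traces of themselves. We will use the following fact repeatedly. Take a $\rho$-trace of a tree with branches $a_1,a_2,\dots$, or an anchored $\rho$-trace of a word $a_1a_2\cdots$, and condition on $a_j$ being kept. Then the output up to and including the image of $a_j$ is an anchored $\rho$-trace of $a_1\cdots a_j$, and it is independent of what follows.

\textbf{Statistics and their cost.}
A \emph{statistic} is a function $g$ from $\cX_h$ or $\cW_h$ to the closed unit disc. We say that $g$ has \emph{cost at most $K$} if for every $\rho\in(0,1]$ and every $s\ge1$ there is a function $\Phi$, called an estimator, such that
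\[
\sup|\Phi|\le\exp(Ks/\rho^2)
\qquad\text{and}\qquad
\bigl|\E[\Phi(Y)]-g(a)\bigr|\le e^{-s}\quad\text{for every input }a.
\]
Here $Y$ is a $\rho$-trace of $a$ if $a$ is a tree, and an anchored $\rho$-trace if $a$ is a word. Estimators may use extra randomness, since it can be averaged out. Taking real or imaginary parts does not increase the cost.

\section{Reconstructing trees in the AON model}\label{sec:upper}

We show that any two trees in $\cX_d$ are separated by a statistic of small cost. We first describe the operations from which our statistics are built. We then use them to turn a statistic that separates two branches into one that separates the two trees. Until Section~\ref{sec:finish}, we fix $h\ge1$ and write $k=k_h$.

\subsection{Building statistics of small cost}

The first lemma splits one trace into two, a device taken from~\cite{BVW}.

\begin{lemma}\label{lem:product}
If two statistics on the same domain have cost at most $K$, then their product has cost at most $24K$.
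\end{lemma}

\begin{proof}
Give every node that is subject to deletion two independent Bernoulli$(\rho/2)$ variables. Used as indicators of being kept, they define two independent (anchored) $(\rho/2)$-traces. At least one of the two variables equals $1$ with probability at most $\rho$. So, independently at each node, we can couple the pair with a Bernoulli$(\rho)$ variable that dominates both. Every node visible in one of the two $(\rho/2)$-traces is then visible in the resulting $\rho$-trace. Hence we can simulate both from the $\rho$-trace, by sampling the pair at each visible node from its conditional law given that the third variable equals~$1$.

Apply the two estimators, with parameters $\rho/2$ and $s+2\le3s$, to the two simulated traces, and multiply the results. The product is bounded by $\exp(24Ks/\rho^2)$. Since the statistics are bounded by~$1$, its bias is at most $(1+e^{-s-2})^2-1\le e^{-s}$.
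\end{proof}

Next we estimate $z^m$ from a binomial thinning of $m$. Estimates of this kind are familiar from lossy population recovery~\cite{MS,PSW}, and we include a direct proof. For $\kappa\in(0,1]$ let
\[
\mathbb{D}_\kappa:=\bigl\{z\in\mathbb{C}:\ |z|<1,\ \ 1-|z|^2\ge\kappa|1-z|^2\bigr\}.
\]

\begin{lemma}\label{lem:power}
Let $z\in\mathbb{D}_\kappa$, $\rho\in(0,1]$, and $s\ge1$. There is a function $\Psi$ with $\sup|\Psi|\le\exp(Cs/(\kappa\rho)^2)$ such that $|\E[\Psi(\Bin(m,\rho))]-z^m|\le e^{-s}$ for all integers $m\ge0$.
\end{lemma}

\begin{proof}
The function $H_m(\zeta):=((\zeta-1)/(\zeta+1))^m$ is analytic and bounded by $1$ on $\operatorname{Re}\zeta>0$. We have $z^m=H_m(\zeta_0)$ for $\zeta_0:=(1+z)/(1-z)$, and $\operatorname{Re}\zeta_0\ge\kappa$. Put $R:=2/\rho$, and let $c_j(m)$ be the Taylor coefficients of $H_m$ at $\zeta_0+R$. Cauchy's estimate gives $|c_j(m)|\le(R+\kappa)^{-j}$. Therefore, for $N:=\lceil Cs/(\kappa\rho)^2\rceil$,
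\[
\Bigl|z^m-\sum_{j<N}(-R)^jc_j(m)\Bigr|
\le\sum_{j\ge N}\Bigl(\frac{R}{R+\kappa}\Bigr)^j
\le\frac{3}{\kappa\rho}\,e^{-N\kappa\rho/3}\le e^{-s}.
\]
On the circle of radius $R/2$ around $\zeta_0+R$ we have $\operatorname{Re}\zeta\ge1/\rho$. There the number $w(\zeta):=1-2/(\rho(\zeta+1))$ has modulus at most $1$, and $H_m(\zeta)=\E[w(\zeta)^{\Bin(m,\rho)}]$. By Cauchy's formula on this circle, $c_j(m)=\E[\Psi_j(\Bin(m,\rho))]$ for a function $\Psi_j$ that does not depend on $m$ and is bounded by $(2/R)^j$. We take $\Psi:=\sum_{j<N}(-R)^j\Psi_j$, which is bounded by $2^N$.
\end{proof}

For a statistic $f$ on $\cW_h$ and $|z|\le1$, define a statistic $\sP_zf$ on $\cW_h$ and a statistic $\sU_zf$ on $\cX_h$ by
\[
(\sP_zf)(a_1\cdots a_\ell):=\frac1k\sum_{j=1}^{\ell-1}z^{\ell-j}f(a_1\cdots a_j),
\qquad
(\sU_zf)(a):=\frac1k\sum_{j=1}^{\ell}z^{j}f(a_1\cdots a_j).
\]
In the second formula, $a_1,\dots,a_\ell$ are the branches of $a$.

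\begin{lemma}\label{lem:sum}
If $f$ has cost at most $K$ and $z\in\mathbb{D}_\kappa$, then $\sP_zf$ and $\sU_zf$ have cost at most $C(K+\kappa^{-2})$.
\end{lemma}

\begin{proof}
Let $\Phi$ be an estimator of $f$ and let $\Psi$ be as in Lemma~\ref{lem:power}, both with bias at most $e^{-s-2}$. Given an anchored trace $b_1\cdots b_m$ of $a_1\cdots a_\ell$, we estimate $\sP_zf$ by
\[
\frac{z}{\rho k}\sum_{l=1}^{m-1}\Phi(b_1\cdots b_l)\,\Psi(m-l-1).
\]
Index the terms by the original position $j<\ell$ of $b_l$. Term $j$ is present with probability $\rho$. Given that it is present, the argument of $\Phi$ is an anchored trace of $a_1\cdots a_j$, and the argument of $\Psi$ is an independent $\Bin(\ell-j-1,\rho)$ variable. So the bias is at most $e^{-s}$. The estimator is bounded by $\rho^{-1}\sup|\Phi|\sup|\Psi|$, which gives the first claim.

By Lemmas~\ref{lem:product} and~\ref{lem:power}, the statistic $a_1\cdots a_j\mapsto z\cdot z^{j-1}f(a_1\cdots a_j)$ has cost at most $C(K+\kappa^{-2})$. Let $\Phi'$ be its estimator. If a trace of $a$ has branches $b_1,\dots,b_m$, then $(\rho k)^{-1}\sum_{l\le m}\Phi'(b_1\cdots b_l)$ estimates $(\sU_zf)(a)$, by the same reasoning.
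\end{proof}

\subsection{Comparing products of Fourier transforms}

The following lemma is an unweighted version of the phase test in~\cite{OAIupper}, which in turn develops the linearity test of~\cite{BVW}.

\begin{lemma}\label{lem:phase}
Let $F,G:\mathbb{R}\to\mathbb{C}$ be continuous and bounded by $1$, with $F(-\omega)=\overline{F(\omega)}$ and $G(-\omega)=\overline{G(\omega)}$. Let $\alpha>0$ and $\gamma\in(0,1]$, and suppose that
\[
\cG:=\{\omega\in[0,2\alpha]:|F(\omega)-G(\omega)|\ge\gamma\}
\]
has measure greater than $3\alpha/2$. Then for every integer $N\ge1$ there are $r\in\{2,3,4\}$ and $\theta_1,\dots,\theta_r\in[-2\alpha,2\alpha]$ such that
\[
\Bigl|\sum_{\nu=1}^r\theta_\nu\Bigr|\le\frac\alpha N
\qquad\text{and}\qquad
\Bigl|\prod_{\nu=1}^rF(\theta_\nu)-\prod_{\nu=1}^rG(\theta_\nu)\Bigr|\ge\frac{\gamma^5}{1000N}.
\]
\end{lemma}

\begin{proof}
Suppose not. For $\omega\in\cG$, one of $|F(\omega)|$ and $|G(\omega)|$ is at least $\gamma/2$, and the pair $(\omega,-\omega)$ shows that their squares differ by at most $\gamma^2/8$. So both are at least $\gamma/3$. Let $H:=G/F$ on $\cG\cup(-\cG)$, and let $\varepsilon:=\gamma/(12N)$. Any two, three, or four points of this set whose sum has modulus at most $\alpha/N$ then satisfy $|\prod_\nu H(\theta_\nu)-1|\le\varepsilon$.

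Let $\psi:=\arg H$, with values in $\mathbb{R}/2\pi\mathbb{Z}$, and let $\|\cdot\|$ denote the distance to $0$ in this group. The function $\psi$ is odd, and every tuple as above satisfies $\|\sum_\nu\psi(\theta_\nu)\|\le2\varepsilon$.

Fix $\theta\in\cG\cap[0,\alpha]$. The set $[0,2\alpha]\setminus\cG$ has measure less than $\alpha/2$. So for each $j\in\{0,\dots,N\}$ there is $\omega_j\in[0,\alpha]$ such that both $\omega_j$ and $\omega_j':=\omega_j+j\theta/N$ lie in $\cG$. Put $\chi_j:=\psi(\omega_j')-\psi(\omega_j)$, and note that $\chi_0=0$. The tuple $(\omega_j',-\omega_j,-\omega_{j-1}',\omega_{j-1})$ has sum $\theta/N$, which gives $\|\chi_j-\chi_{j-1}\|\le2\varepsilon$. The tuple $(\theta,-\omega_N',\omega_N)$ has sum $0$, which gives $\|\psi(\theta)-\chi_N\|\le2\varepsilon$. Hence $\|\psi(\theta)\|\le4N\varepsilon$.

Finally, the pair $(\theta,-\theta)$ gives $\bigl||H(\theta)|-1\bigr|\le\varepsilon$. It follows that $|F(\theta)-G(\theta)|\le|H(\theta)-1|\le5N\varepsilon<\gamma$, which contradicts $\theta\in\cG$.
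\end{proof}

\subsection{Bounding the generating function near \texorpdfstring{$1$}{1}}\label{sec:zoom}

Let $x,y\in\cX_h$ have branches $x_1,\dots,x_\ell$ and $y_1,\dots,y_\ell$, and suppose that these first differ at position~$j_*$. For a statistic $f$ on $\cW_h$, write $f_j(x):=f(x_1\cdots x_j)$, and similarly for $y$. Since $f_j(x)=f_j(y)$ for $j<j_*$, the generating function
\[
D_f(z):=\frac1k\sum_{j=1}^{\ell}\bigl(f_j(x)-f_j(y)\bigr)z^{j-j_*}
\]
is a polynomial. The moduli of its coefficients sum to at most $2$. We call $f$ an \emph{$(\alpha,t)$-witness} if it has cost at most $t$ and
\[
\bigl|D_f(e^{-\alpha+i\theta})\bigr|\ge e^{-t}\qquad\text{for some }\theta\in[-21\alpha,21\alpha].
\]
A witness with $\alpha=1$ is easy to find, and we will need one with $\alpha\le1/k$. In the next lemma, note that the constant $C$ does not depend on $B$.

\begin{lemma}\label{lem:zoom}
Let $B\ge2$, $t\ge\max\{B^2,\log k\}$, and $1/k\le\alpha\le1$. If there is an $(\alpha,t)$-witness, then there is an $(\alpha^2/B,Ct)$-witness.
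\end{lemma}

\begin{proof}
Let $f$ be the witness, and let $z_0=e^{-\alpha+i\theta}$ be the point at which $D_f$ is large. After replacing $f$ by its real or imaginary part and $t$ by $t+1$, we may assume that $f$ is real. Set
\[
\beta:=\alpha^2/B\le\alpha/2,\qquad V:=\Lambda t/\beta^2,\qquad W(m):=e^{-m^2/(2V)},
\]
where $\Lambda\ge32$ is an absolute constant to be chosen in Step~4. Let $Z$ be a centered Gaussian with variance $1/V$. Define
\[
F(\omega):=\frac1k\sum_{j=1}^\ell f_j(x)\,W(j-j_*)\,e^{i\omega(j-j_*)},
\]
and define $G$ in the same way from $y$. Then $F(\omega)-G(\omega)=Q(e^{i\omega})$, where $Q$ is the polynomial obtained from $D_f$ by multiplying the coefficient of $z^m$ by $W(m)$.

\emph{Step 1: $Q$ is large at a point near $z_0$.}
Completing the square gives
\[
W(m)\,\E\bigl[e^{mZ}\mathbf{1}_{\{|Z|\le\alpha/2\}}\bigr]=\p\bigl(|Z+m/V|\le\alpha/2\bigr).
\]
For all $m\ge0$ we have $e^{-\alpha m}\,\p(|Z+m/V|>\alpha/2)\le2e^{-\alpha^2V/32}$. Indeed, for $m\le\alpha V/4$ this is the Gaussian tail bound, and for larger $m$ the first factor is small enough. Since $\alpha^2V\ge4\Lambda t\ge128t$, summing over the coefficients of $D_f$ yields
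\[
\Bigl|D_f(z_0)-\E\bigl[Q(z_0e^Z)\mathbf{1}_{\{|Z|\le\alpha/2\}}\bigr]\Bigr|\le4e^{-4t}\le e^{-t}/2.
\]
Hence $|Q(z_*)|\ge e^{-t}/2$ for some $z_*=e^{-\alpha'+i\theta}$ with $\alpha/2\le\alpha'\le3\alpha/2$.

\emph{Step 2: some product of transforms separates $x$ from $y$.}
The function $\log(2/|Q|)$ is nonnegative on the closed unit disc and superharmonic, and its value at $z_*$ is at most $t+\log4$. For $\omega\in[0,2\alpha]$, the Poisson kernel satisfies
\[
\frac{1-|z_*|^2}{|e^{i\omega}-z_*|^2}\ge\frac{\alpha/2}{(25\alpha)^2}.
\]
Consequently $\int_0^{2\alpha}\log(2/|Q(e^{i\omega})|)\,d\omega\le C\alpha t$. By Markov's inequality, the hypothesis of Lemma~\ref{lem:phase} holds with $\gamma=e^{-Ct}$. We apply that lemma with $N:=\lceil\alpha/\beta\rceil\le2Bk\le e^{3t}$. It gives $r\le4$ and $\theta_1,\dots,\theta_r\in[-2\alpha,2\alpha]$ such that $|\sum_\nu\theta_\nu|\le\beta$ and
\begin{equation}\label{eq:product}
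\Bigl|k^{-r}\sum_{j_1,\dots,j_r=1}^{\ell}\Bigl(\prod_{\nu=1}^rf_{j_\nu}(x)-\prod_{\nu=1}^rf_{j_\nu}(y)\Bigr)\prod_{\nu=1}^rW(j_\nu-j_*)\,e^{i\theta_\nu(j_\nu-j_*)}\Bigr|\ge e^{-C_1t}.
\end{equation}
Here $C_1$ is an absolute constant that does not depend on $\Lambda$.

\emph{Step 3: the product is an average of generating functions.}
Group the tuples $(j_1,\dots,j_r)$ according to the set $I$ of indices $\nu$ at which $j_\nu$ is largest. There are at most $15$ groups. Fix a set $I$ whose group contributes an amount $\Sigma_I$ to the expression in~\eqref{eq:product} with $|\Sigma_I|\ge e^{-C_1t}/15$. Put
\[
b_\nu:=\beta\quad(\nu\notin I),\qquad b_\nu:=-\frac{r-|I|+1}{|I|}\,\beta\quad(\nu\in I).
\]
Then $\sum_\nu b_\nu=-\beta$ and $\sum_\nu b_\nu^2\le19\beta^2$. For all real $b$ and $m$ we have the identity
\[
W(m)=e^{b^2V/2}\,\E\bigl[e^{ibVZ}e^{(b+iZ)m}\bigr].
\]
We apply it to the $\nu$th window in~\eqref{eq:product}, with $b=b_\nu$ and with independent copies $Z_\nu$ of $Z$. Let
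\[
z:=\exp\Bigl(-\beta+i\sum_{\nu=1}^r(\theta_\nu+Z_\nu)\Bigr),
\qquad
z_\nu:=\exp\bigl(-\beta-i(\theta_\nu+Z_\nu)\bigr)\quad(\nu\notin I).
\]
A tuple in our group whose largest entry is $j$ satisfies
\[
\prod_{\nu=1}^re^{(b_\nu+i\theta_\nu+iZ_\nu)(j_\nu-j_*)}=z^{j-j_*}\prod_{\nu\notin I}z_\nu^{\,j-j_\nu}.
\]
For fixed $j$, the entries $j_\nu$ with $\nu\notin I$ range independently over $\{1,\dots,j-1\}$. Summing over them, we obtain
\[
\Sigma_I=k^{1-|I|}\,e^{V\sum_\nu b_\nu^2/2}\;\E\Bigl[e^{iV\sum_\nu b_\nu Z_\nu}\,D_g(z)\Bigr],
\qquad\text{where}\qquad
g:=f^{|I|}\prod_{\nu\notin I}\sP_{z_\nu}f.
\]
It follows that $\E|D_g(z)|\ge e^{-(C_1+10\Lambda)t}/15$.

\emph{Step 4: choosing the new witness.}
We always have $|D_g(z)|\le2$. So the event that $|Z_\nu|>5\beta$ for some $\nu$ contributes at most $16e^{-25\Lambda t/2}$ to the last expectation. With $\Lambda:=\max\{32,C_1\}$, this is less than half of the lower bound. We may therefore fix values $Z_\nu\in[-5\beta,5\beta]$ for which $|D_g(z)|\ge e^{-Ct}$. For these values, $|\sum_\nu(\theta_\nu+Z_\nu)|\le21\beta$. Moreover, for $\nu\notin I$,
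\[
1-|z_\nu|^2\ge\beta\qquad\text{and}\qquad|1-z_\nu|\le2\alpha+6\beta\le5\alpha,
\]
so $z_\nu\in\mathbb{D}_{1/(25B)}$. Since $g$ is a product of at most four factors and $B^2\le t$, Lemmas~\ref{lem:product} and~\ref{lem:sum} show that its cost is at most $Ct$. Thus $g$ is a $(\beta,Ct)$-witness.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:upper}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\Gamma=\Gamma(\bk)$, let $u$ attain the minimum in~\eqref{eq:Gamma}, and put $B:=e^u$ and $t_0:=e^{2\Gamma}$. Then $B^2\le t_0$, and $\log k_h\le ue^{S(u)}\le e^\Gamma\le t_0$ for all $h$. For a large absolute constant $C_2$, define
\[
t_h:=
\begin{cases}
t_{h-1}+2t_0&\text{if }k_h\le B^2,\\
\bigl((\log k_h)/u\bigr)^{C_2}\,t_{h-1}&\text{if }k_h>B^2.
\end{cases}
\]
Then $t_d\le(2d+1)\,t_0\,e^{C_2S(u)}\le e^{C\Gamma}$. We claim that for any distinct $x,y\in\cX_h$ there is a statistic on $\cX_h$ of cost at most $t_h$ whose values at $x$ and $y$ differ by at least $e^{-t_h}$.

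If the root labels differ, then the root label is such a statistic. This covers $h=0$. Now let $h\ge1$, and write $k=k_h$ and $t=t_{h-1}$. If $x$ and $y$ have different numbers of branches, we use the number of branches divided by $k$, which has an unbiased estimator bounded by $1/\rho$. Otherwise we are in the setting of Section~\ref{sec:zoom}. By induction there is a statistic $\varphi$ on $\cX_{h-1}$ of cost at most $t$ with $|\varphi(x_{j_*})-\varphi(y_{j_*})|\ge e^{-t}$.

\emph{Case 1: $k\le B^2$.}
We use the statistic $a\mapsto\varphi(a_{j_*})$, taken to be $0$ when $a$ has fewer than $j_*$ branches. Let $\Psi(m)$ be the coefficient of $z^{j_*-1}$ in $(1+(z-1)/\rho)^m$. Then $|\Psi(m)|\le(2/\rho)^m$ and $\E[\Psi(\Bin(j-1,\rho))]=\mathbf{1}_{\{j=j_*\}}$. Let $\Phi$ be an estimator of $\varphi$. For a trace with branches $b_1,\dots,b_m$, the sum $\rho^{-1}\sum_{l\le m}\Psi(l-1)\Phi(b_l)$ estimates our statistic with no more bias than $\Phi$ has. It is bounded by $(4/\rho)^k\sup|\Phi|$. So the cost is at most $t+2k\le t_h$.

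\emph{Case 2: $k>B^2$.}
The statistic $f(a_1\cdots a_j):=\varphi(a_j)$ has cost at most $t$, and $|D_f(0)|\ge e^{-t}/k\ge e^{-2t}$. By the maximum modulus principle on the disc of radius $1/e$, it is a $(1,2t)$-witness. Repeated use of Lemma~\ref{lem:zoom} gives witnesses at the scales $\alpha_j=B^{-(2^j-1)}$. We stop at the first $J$ with $\alpha_J\le1/k$. Since $(\log k)/u>2$, we have $2^J\le3(\log k)/u$.

We now have an $(\alpha_J,2C^Jt)$-witness $g$. Let $z=e^{-\alpha_J+i\theta}$ be the point at which $D_g$ is large. Then $1-|z|^2\ge\alpha_J$ and $|1-z|\le22\alpha_J$, so $z\in\mathbb{D}_{1/484}$. Also $|z|^{j_*}\ge1/e$, and
\[
(\sU_zg)(x)-(\sU_zg)(y)=z^{j_*}D_g(z).
\]
By Lemma~\ref{lem:sum}, after enlarging $C$, the statistic $\sU_zg$ has cost at most $C^{J+1}t$ and separates $x$ from $y$ by at least $\exp(-C^{J+1}t)$. If $C_2$ is large enough, then $C^{J+1}t\le t_h$. This proves the claim.

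For each pair of distinct trees in $\cX_d$, take the estimator of its statistic with $\rho=p$ and $s=t_d+2$. Its real or imaginary part is bounded by $\exp(t_d(t_d+2)/p^2)$, and has expectations under the two trees that differ by at least $e^{-t_d}/4$. Average this function over the observed traces, and declare the tree with the closer expectation to be the winner of the pair. We output a tree that wins all of its pairs, if there is one. By Hoeffding's inequality and a union bound, the output is $X$ with probability at least $1-\delta$ once the number of traces is at least
\[
\exp(Ct_d^2/p^2)\,\log(2|\cX_d|/\delta).
\]
A tree in $\cX_d$ has at most $n_0:=(d+1)\prod_hk_h$ nodes. Encoding its shape by parentheses shows that $|\cX_d|\le8^{n_0+1}$. Finally, $\log n_0\le\log(d+1)+de^\Gamma\le e^{C\Gamma}$, which completes the proof.
\end{proof}

Taking $\delta=1/3$, and $\Gamma_0(q)$ large enough to absorb the factor $p^{-2}$, gives the upper bound in Theorem~\ref{thm:main}.

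\section{Constructing trees that are hard to distinguish}\label{sec:lower}

For a tree $a$, let $\mu_a$ be the law of its $p$-trace. In this section $\|\cdot\|$ is the $\ell^1$ norm. Define $\tau_h$ by
\[
e^{-\tau_h}:=\min_{a\ne b}\|\mu_a-\mu_b\|,
\]
where $a$ and $b$ range over the labelings of the tree with degrees $(k_1,\dots,k_h)$ in which all non-leaf nodes are labeled $0$. In particular, $\tau_0=-\log2$. The laws of $T$ independent traces of an optimal pair at height $d$ are within total variation distance $Te^{-\tau_d}/2$. Successful reconstruction requires this distance to be at least $1/3$, so
\begin{equation}\label{eq:lecam}
T(\bk)\ge\tfrac23\,e^{\tau_d}.
\end{equation}
We bound $\tau_d$ from below by deriving recurrences for $\tau_h$.

\subsection{Multiplying trace distributions}

Finite signed measures on words form an algebra, in which the product is induced by concatenation and the unit $1$ is the point mass at the empty word. The product is not commutative, but it satisfies $\|MM'\|\le\|M\|\,\|M'\|$. We regard $\mu_a$ as a measure on words with one letter, and for $w=a_1\cdots a_\ell$ we put
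\[
M_w:=(q+p\mu_{a_1})\cdots(q+p\mu_{a_\ell}).
\]
This is the law of the sequence of branches in a trace of a tree whose branches form the word $w$.

Let $a,b$ be an optimal pair at height $h-1$, and let $A:=q+p\mu_a$. Appending copies of $a$ to two words does not increase the distance between their laws. Hence
\begin{equation}\label{eq:pad}
\|M_v-M_w\|\ge e^{-\tau_h}\qquad\text{for all distinct }v,w\in\{a,b\}^\ell\text{ with }\ell\le k_h.
\end{equation}
By the binomial theorem, $\|A^N-A^{N+1}\|$ is at most the $\ell^1$ distance between the laws of $\Bin(N,p)$ and $\Bin(N+1,p)$. By unimodality, this distance equals $2p\max_j\p(\Bin(N,p)=j)$. So for $N\ge1$,
\begin{equation}\label{eq:smooth}
\|A^N(1-A)\|\le C/\sqrt N.
\end{equation}

\begin{lemma}\label{lem:easy}
For every $h\ge1$, we have $\tau_h\ge\tau_{h-1}+\log(1/p)$ and $\tau_h\ge\frac12\log k_h-C$.
\end{lemma}

\begin{proof}
The first bound is~\eqref{eq:pad} with $v=a$ and $w=b$. For the second we may assume that $k_h\ge4$. Take $v=a^Nba^{N+1}$ and $w=a^{N+1}ba^N$, where $N=\lfloor k_h/2\rfloor-1$. Then
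\[
M_v-M_w=A^N(1-A)M_bA^N-A^NM_bA^N(1-A),
\]
and the claim follows from~\eqref{eq:pad} and~\eqref{eq:smooth}.
\end{proof}

\subsection{Squaring the distance between two words}

When $\mu_a$ and $\mu_b$ are close, an estimate like~\eqref{eq:smooth} holds for powers of \emph{any} short word in $a$ and $b$. The next lemma uses this to cancel the part of a difference that is linear in $M_w-M_v$.

\begin{lemma}\label{lem:square}
There is $s_0=s_0(q)$ such that the following holds for all integers $s\ge s_0$ and $\ell\ge1$ with $(s^8\ell^2)^2\,\|\mu_a-\mu_b\|\le1$. Let $v,w\in\{a,b\}^\ell$ be distinct, and let $\varepsilon:=\|M_v-M_w\|$. Then there are distinct words $v',w'$ in the letters $a,b$, of a common length at most $s^8\ell^2$, such that
\[
\|M_{v'}-M_{w'}\|\le64s^6\,\varepsilon\,(\varepsilon+e^{-s}).
\]
\end{lemma}

\begin{proof}
Put $m:=8s^3$. We begin with a classical pigeonhole argument (see~\cite{BEK}). For $\xi\in\{0,1\}^m$, the numbers $\sum_{j=0}^{m-1}\xi_j\binom jl$ with $0\le l<s$ are integers in $[0,m^s)$. Since $2^m>m^{s^2}$, two distinct vectors $\xi$ and $\xi'$ give the same $s$ numbers. This means that
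\begin{equation}\label{eq:littlewood}
\sum_{j=0}^{m-1}(\xi_j-\xi_j')z^j=(z-1)^s\sum_{j=0}^{m-1-s}c_jz^j
\end{equation}
for some integers $c_j$. Division by $z-1$ replaces coefficients by their partial sums, up to sign, so it multiplies their $\ell^1$ norm by at most $m$. Thus $\sum_j|c_j|\le m^{s+1}$.

Let $M:=M_v$, $E:=M_w-M_v$, and $\varepsilon_0:=\|\mu_a-\mu_b\|$. Let $P:=C_3m^2\ell$, where $C_3$ is a large integer depending on $q$. Telescoping gives $\|M^j-A^{\ell j}\|\le j\ell\varepsilon_0$ for all $j$. Together with~\eqref{eq:smooth}, this yields
\begin{equation}\label{eq:smoothM}
\|M^P(1-M)\|\le\ell\,\|A^{\ell P}(1-A)\|+3P\ell\varepsilon_0
\le\frac{C}{m\sqrt{C_3}}+\frac{192\,C_3}{s^{10}}\le\frac1{2em},
\end{equation}
provided that first $C_3$ and then $s_0$ are chosen large enough.

Let $v_j$ equal $w$ if $\xi_j=1$ and $v$ otherwise, and define
\[
v':=v^{sP}\,v_0v_1\cdots v_{m-1}\,v^{sP}.
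\]
Define $w'$ from $\xi'$ in the same way. These two words are distinct. Their common length is $(2sP+m)\ell\le192\,C_3s^7\ell^2\le s^8\ell^2$. By telescoping,
\[
M_{v_0}\cdots M_{v_{m-1}}=M^m+\sum_{j=0}^{m-1}\xi_j\,M^jE\,M_{v_{j+1}}\cdots M_{v_{m-1}}.
\]
Replacing $M_{v_{j+1}}\cdots M_{v_{m-1}}$ by $M^{m-1-j}$ changes term $j$ by at most $(m-1-j)\varepsilon^2$ in norm, and so it changes the sum by at most $m^2\varepsilon^2/2$.

Let $\sL$ and $\sR$ be the operators of left and right multiplication by $M$. They commute, and both have norm at most $1$. We have shown that $M_{v'}-M_{w'}$ is within $m^2\varepsilon^2$ of
\[
(\sL\sR)^{sP}\sum_{j=0}^{m-1}(\xi_j-\xi_j')\,\sL^j\sR^{m-1-j}E
=\bigl((\sL\sR)^P(\sL-\sR)\bigr)^s\sum_{j=0}^{m-1-s}c_j\,\sL^j\sR^{m-1-s-j}E,
\]
where the equality is the homogeneous form of~\eqref{eq:littlewood}. Writing $\sL-\sR=(1-\sR)-(1-\sL)$ and using~\eqref{eq:smoothM}, we see that $(\sL\sR)^P(\sL-\sR)$ has norm at most $1/(em)$. So the displayed measure has norm at most $(em)^{-s}m^{s+1}\varepsilon=me^{-s}\varepsilon$. Since $m^2=64s^6$, the lemma follows.
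\end{proof}

Iterating this construction for as long as the words fit into one level gives the main recurrence. We may assume that $s_0\ge12$.

\begin{lemma}\label{lem:rec}
Let $s\ge s_0$ be an integer, and suppose that $\tau_{h-1}\ge0$ and $\tau_h\le s$. Then
\[
\tau_h\ge\tau_{h-1}\cdot\frac{\min\{\tau_{h-1},\log k_h\}}{64\log s}.
\]
\end{lemma}

\begin{proof}
Let $\sigma$ denote the minimum in the statement. Since $\tau_h\ge\tau_{h-1}$, we may assume that $\sigma\ge64\log s$. Let $J$ be the largest integer with $16\cdot2^J\log s\le\sigma$. Starting from the one-letter words $a$ and $b$, we apply Lemma~\ref{lem:square} a total of $J$ times. After $j$ applications the words have length at most $s^{8(2^j-1)}$. So in every application we have $s^8\ell^2\le s^{8\cdot2^J}\le e^{\sigma/2}$. This verifies the hypothesis of the lemma, because $\|\mu_a-\mu_b\|\le e^{-\sigma}$. It also shows that all of the words have length at most $k_h$.

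Let $\delta_j$ be the distance between the two laws after $j$ applications. By~\eqref{eq:pad} we have $\delta_j\ge e^{-\tau_h}\ge e^{-s}$. Hence $\delta_{j+1}\le128s^6\delta_j^2\le s^8\delta_j^2$, that is, $s^8\delta_{j+1}\le(s^8\delta_j)^2$. Also $s^8\delta_0\le s^8e^{-\tau_{h-1}}\le e^{-\tau_{h-1}/2}$. Therefore
\[
e^{-\tau_h}\le\delta_J\le\exp(-2^{J-1}\tau_{h-1}).
\]
The maximality of $J$ gives $2^{J-1}>\sigma/(64\log s)$, as required.
\end{proof}

\subsection{Finishing the proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bound remains. Let $s:=\max\{s_0,\lceil\tau_d\rceil\}$, so that $\tau_h\le s$ for all~$h$. Put $U:=64\log s$ and $u:=3U$. After enlarging $s_0$, Lemma~\ref{lem:easy} gives $\log d\le2\log s$, and it gives $\tau_h\ge\frac13\log k_h$ whenever $\log k_h\ge u$.

Consider the nondecreasing sequence $\eta_h:=\max\{1,\tau_h/U\}$. We claim that
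\begin{equation}\label{eq:growth}
\eta_h\ge\eta_{h-1}\sqrt{\lambda_h}\qquad\text{whenever }\lambda_h:=\frac{\log k_h}{u}>1.
\end{equation}
Indeed, for such $h$ we have $\eta_h\ge(\log k_h)/(3U)=\lambda_h$. This proves~\eqref{eq:growth} if $\eta_{h-1}\le\sqrt{\lambda_h}$. Otherwise $\eta_{h-1}>1$, so $\tau_{h-1}=U\eta_{h-1}$, and Lemma~\ref{lem:rec} gives
\[
\eta_h\ge\eta_{h-1}\min\{\eta_{h-1},3\lambda_h\}\ge\eta_{h-1}\sqrt{\lambda_h}.
\]

Multiplying~\eqref{eq:growth} over all such $h$, we get $S(u)\le2\log\eta_d\le2\log s$. Consequently
\[
\Gamma(\bk)\le\log d+u+S(u)\le196\log s.
\]
If $\Gamma(\bk)>196\log s_0$, this forces $\lceil\tau_d\rceil=s\ge e^{\Gamma(\bk)/196}$. By~\eqref{eq:lecam}, we conclude that $\log\log T(\bk)\ge\Gamma(\bk)/200$ once $\Gamma(\bk)$ is large enough in terms of $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $s:=\lceil(\log k)^d\rceil$, which is at least $s_0$ for large $k$. If $\tau_d>s$, then we are done by~\eqref{eq:lecam}. Otherwise $\tau_h\le s$ for all $h$. For large $k$, Lemma~\ref{lem:easy} gives $\tau_h\ge\frac13\log k$ for all $h\ge1$. Applying Lemma~\ref{lem:rec} for $h=2,\dots,d$, we obtain
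\[
\tau_d\ge\frac{\log k}{3}\Bigl(\frac{\log k}{192\log s}\Bigr)^{d-1}.
\]
Since $\log s\le2d\log\log k$ for large $k$, the theorem follows from~\eqref{eq:lecam}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
Generate a TED trace and an AON trace from the same marks. In either trace, the nodes at distance $d$ from the root are exactly the leaves of $X$ whose path to the root contains no marked node. These paths appear in both traces, with the same labels and in the same order. So the subtrace is a function of the AON trace, and any algorithm that uses only subtraces can be run on the same number of AON traces.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that a single explicit quantity, $\Gamma(\bk)$, governs the AON sample complexity of every tree whose degrees depend only on the level. Nesting deletion channels to a bounded depth keeps reconstruction quasipolynomial, but each layer raises the exponent. For complete trees the complexity becomes exponential in a power of $k$ exactly when the depth reaches order $\log k$.

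Our bounds determine $\log T$ only up to a constant power. For complete trees of fixed depth $d$, the exponent of $\log k$ in $\log T$ lies between $d-o(1)$ and $Cd$, and it would be interesting to find its rate of growth in $d$. The algorithm of Theorem~\ref{thm:upper} compares all pairs of candidate trees, and we do not know whether its running time can be made polynomial in the number of traces. Finally, the lower bounds rely on siblings having the same shape. In an irregular tree, the shapes of the branches can help to locate them. What takes the place of $\Gamma$ for an arbitrary known topology?

\end{document}
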